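# EXACT RECOVERY OF THE DIMENSION OF A SELF-SIMILAR SUPPORT

Claude

*Autonomous unpublished manuscript*

Let $X_1,\dots,X_n$ be independent random points of an unknown self-similar set in $\mathbb R^m$, generated by a bounded number of similarities. The dimension of the set ranges over a continuum, and for general fractal supports such a dimension cannot be estimated faster than $1/\log n$. We show that in the self-similar case a fixed finite number of observations can determine it *exactly*, with probability one. This is proved in every $\mathbb R^m$ for sets of noninteger dimension with commensurable contraction ratios and the open set condition, and on the line for strongly separated sets with almost all ratios. Among symmetric Cantor sets, three points identify the dimension of the middle-third set. Under additive noise of unknown distribution with an atom of mass $w$, the exact value is missed with probability at most $(1-w)^{n+o(n)}$, and this exponent is optimal.

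*Key words and phrases.* Entropy dimension, self-similar set, convolution model, exact recovery, intersections of fractals.

**1. Introduction.** This paper is about the estimation of the entropy dimension of the support of a distribution $P$ from observations
$$Y_j=X_j+\xi_j,\qquad j=1,\dots,n.\tag{1.1}$$
Here $X_j$ has distribution $P$, $\xi_j$ has distribution $\mu$, and all these variables are independent.

Koltchinskii (2000) found a dichotomy in this problem. If there are finitely many possible dimensions, the right one can be selected with exponentially small probability of error. If they fill an interval, no estimator is uniformly more accurate than order $1/\log n$, even for $\xi_j\equiv0$. The lower bound is taken over a nonparametric class, whereas his examples of noninteger dimension (the Cantor set, the Sierpinski gasket, the Koch curve) are all self-similar. We ask on which side of the dichotomy self-similar supports fall. Their dimensions do fill intervals. Can the right value still be selected?

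The answer is better than either side suggests: for direct observations, the probability of error can be zero from some fixed sample size on. The estimate is the smallest dimension of a self-similar set passing through the data. By comparison, the minimax probability of error for the integer dimension of a manifold is superexponentially small but positive [Kim, Rinaldo and Wasserman (2019)]. For consistency results on fractal dimensions, see Cholaquidis, Cuevas and Pateiro-López (2024).

A given set of smaller dimension misses the sample almost surely. The difficulty is that there are uncountably many such sets, with dimensions arbitrarily close to the true one. This leads to intersections of self-similar sets. Feng, Huang and Rao (2014) obtained a loss of dimension for such intersections, by an amount depending on the pair; see also Algom, Hochman and Wu (2024) and Jiang, Li, Li and Wu (2026). Shmerkin (2019) and Wu (2019) proved Furstenberg's intersection bound for two homogeneous sets on the line with incommensurable ratios. We need bounds that do not degenerate when the two sets approach each other, and we need them also for commensurable ratios, for unequal ratios and in higher dimensions.

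Several ideas are borrowed. The rotation of the relative scale of two Cantor sets goes back to Furstenberg (1970). Lemmas 5.3 and 5.4 are relatives of the rigidity theorems of Feng and Wang (2009) and Elekes, Keleti and Máthé (2010). Lemma 5.1 is a standard covering argument, as in Sauer, Yorke and Casdagli (1991), and we use code lengths in union bounds as in Barron and Cover (1991). The set of Cantor sets through a given point was studied by Jiang, Kong and Li (2022).

Section 2 defines the model and the estimate. Section 3 treats direct observations and Section 4 unknown noise. Section 5 contains the proofs.

**2. Self-similar supports and minimum dimension estimates: preliminaries.** We write $\|h\|$ for the ratio of a similarity $h$ and $S^\varepsilon$ for the closed $\varepsilon$-neighborhood of a set $S$. A *system* $\Phi=(f_1,\dots,f_q)$ consists of similarities of $\mathbb R^m$ with ratios $r_i<1$. Rotations and reflections are allowed. Its attractor $E=E_\Phi$, dimension $d=d(\Phi)$ and natural probability measure $\nu=\nu_\Phi$ are defined by
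$$E=\bigcup f_iE,\qquad \sum r_i^d=1,\qquad \nu=\sum r_i^d\,\nu\circ f_i^{-1}.$$
For a word $u=i_1\cdots i_l$, put $f_u=f_{i_1}\cdots f_{i_l}$, $r_u=\|f_u\|$ and $E_u=f_uE$. An infinite word is an *address* of the point common to the sets $E_u$, where $u$ runs over its prefixes. Independent letters with probabilities $r_i^d$ give a point with law $\nu$. For a second system $\Psi$ we use the notations $g_v,s_v,F,F_v$.

Fix an integer $N\ge2$ and $C>2$. Let $\mathfrak F$ be the class of systems such that:

1. $2\le q\le N$ and $1/C\le r_i\le1-1/C$.
2. $\operatorname{diam}E\le1$.
3. $\nu(B(x,\varepsilon))\le C\varepsilon^d$ for all $x$ and $\varepsilon>0$.

After rescaling, every system with the open set condition is in $\mathfrak F$ for large $N,C$. We use the following standard facts about $\Phi\in\mathfrak F$ [Hutchinson (1981), Schief (1994)].

(a) The measure $\nu$ is the normalized $d$-dimensional Hausdorff measure on $E$, and $\nu(B(x,\varepsilon))\ge(\varepsilon/C)^d$ for $x\in E$, $\varepsilon\le1$.

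(b) There is a bounded open set $O$ meeting $E$ such that the $f_iO$ are disjoint subsets of $O$. Consequently, $E\cap f_uO=f_u(E\cap O)$ for all $u$.

(c) For $\varepsilon\le1$, let $W_\Phi(\varepsilon)$ be the set of minimal words with $r_u\le\varepsilon$. They satisfy $r_u>\varepsilon/C$, and there are at most $(C/\varepsilon)^d$ of them. At most $K:=C(3C)^m$ of the corresponding sets $E_u$ meet a given ball of radius $2\varepsilon$.

(d) The class $\mathfrak F$ is invariant under translation of the attractor. The systems with $0\in E$ form a compact set. On bounded sets of systems, $E$ is a Lipschitz function of the coefficients, in the Hausdorff metric.

We consider two closed subclasses. The *lattice* class $\mathfrak L$ consists of the systems in $\mathfrak F$ with $r_i=r^{l_i}$ for some real $r$ and some $l_i\in\{1,\dots,N\}$. It includes all members of $\mathfrak F$ with equal ratios and so, for suitable $N,C$, the three examples above. The *separated* class $\mathfrak S$ is defined for $m=1$ by $\operatorname{dist}(E_i,E_j)\ge1/C$, $i\ne j$. Its ratios are otherwise unrestricted, and its members have $d<1$.

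*Throughout, $P$ is any distribution absolutely continuous with respect to $\nu_\Phi$.* Its support then has entropy dimension $d(\Phi)$. For $\mathfrak G\in\{\mathfrak F,\mathfrak L,\mathfrak S\}$, define
$$\hat d_{n,k}(\mathfrak G):=\inf\{d(\Psi):\Psi\in\mathfrak G,\ Y_j\in E_\Psi\text{ for at least }k\text{ indices }j\le n\},$$
with $\inf\emptyset=+\infty$, and put $\hat d_n:=\hat d_{n,n}$. By (d), these are lower semicontinuous functions of the sample. Counting parameters already improves on the logarithmic rate.

PROPOSITION 2.1. *For every $\Phi\in\mathfrak F$ and every $\mu$, almost surely $\hat d_{n,k}(\mathfrak F)\ge d-Nm(m+1)/k$. If $\xi_j\equiv0$, then almost surely*
$$d-Nm(m+1)/n\le\hat d_n(\mathfrak F)\le d.$$

Our goal is to remove the error altogether. Call $k$ *decisive for $\Phi$ in $\mathfrak G$* if, for all $t_1,\dots,t_k\in\mathbb R^m$ and $\nu_\Phi^k$-almost all $(x_1,\dots,x_k)$, no $\Psi\in\mathfrak G$ with $d(\Psi)<d(\Phi)$ has all the points $x_j+t_j$ in its attractor. If this holds, $\Phi\in\mathfrak G$ and $\xi_j\equiv0$, then $\hat d_n(\mathfrak G)=d(\Phi)$ almost surely for every $n\ge k$.

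**3. Estimation of the dimension from direct observations.** In this section $\xi_j\equiv0$. Let $\mathscr D\subset[0,m]$ be a closed set containing no integer.

THEOREM 3.1. *There is a number $k=k(m,N,C,\mathscr D)$ that is decisive in $\mathfrak L$ for all $\Phi\in\mathfrak L$ with $d(\Phi)\in\mathscr D$. Hence, for all $n\ge k$,*
$$\sup_{\Phi\in\mathfrak L,\ d(\Phi)\in\mathscr D}\ \sup_{P\ll\nu_\Phi}\mathbb P\{\hat d_n(\mathfrak L)\ne d(\Phi)\}=0.$$

The support itself cannot be recovered in this sense. The Cantor measure and its shift by $2/3$ coincide on $[2/3,1]$, so any estimate of the support fails with probability at least $2^{-n-1}$ under one of them.

Theorem 3.1 rests on the following gap theorem.

THEOREM 3.2. *There is $c=c(m,N,C,\mathscr D)>0$ such that, for all $\Phi,\Psi\in\mathfrak L$ with $d(\Psi)<d(\Phi)\in\mathscr D$,*
$$\sup_t\nu_\Phi\big((E_\Psi+t)^\varepsilon\big)=O(\varepsilon^c)\quad\text{as }\varepsilon\to0.$$
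*The implied constant may depend on $\Phi,\Psi$.*

By (a), the upper entropy dimension of $E_\Phi\cap E_\Psi$ is therefore at most $d(\Phi)-c$, however close the two dimensions are.

Next we turn to typical ratios. Call $\Phi$ *Diophantine* if some quotient $\log r_i/\log r_j$ is irrational and is not a Liouville number. This holds for Lebesgue almost all $(r_1,\dots,r_q)$ and puts no condition on the translations.

THEOREM 3.3. *Every Diophantine $\Phi\in\mathfrak S$ has a decisive number $k=k(\Phi,N,C)$ in $\mathfrak S$. Hence $\hat d_n(\mathfrak S)=d(\Phi)$ almost surely for all $n\ge k$.*

No arithmetic condition is imposed on the competing systems. The mechanism is different from that of Theorem 3.1. A competitor may imitate $E$ over a long range of scales. When the imitation breaks down, the chance of restoring it is small enough to pay for describing where the break occurred.

The numbers $k$ above come from compactness arguments. In the simplest family there is an explicit value. For $0<r<1/2$, let $K_r$ be the attractor of $x\mapsto rx$ and $x\mapsto rx+1-r$, with natural measure $\nu_r$ and dimension $d(r)=\log2/\log(1/r)$.

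THEOREM 3.4. *If $P\ll\nu_r$ and $n\ge1/(1-d(r))$, then almost surely*
$$\inf\{s\in(0,1/2):X_1,\dots,X_n\in K_s\}=r.$$

Thus two observations suffice for $r\le1/4$, and three for $r=1/3$.

We do not know whether every system of noninteger dimension has a decisive number in the whole class $\mathfrak F$. In that generality we have only Proposition 2.1.

**4. The case of noise with unknown distribution.** The shifts in the definition of a decisive number make the estimate safe from below under any noise. To be right, it only needs $k$ of the errors to coincide.

THEOREM 4.1. (i) *Let $k\le n$ be decisive for $\Phi\in\mathfrak G$ in $\mathfrak G$. For every $\mu$, almost surely $\hat d_{n,k}(\mathfrak G)\ge d(\Phi)$. If $\mu$ has an atom of mass $w$, then*
$$\mathbb P\{\hat d_{n,k}(\mathfrak G)\ne d(\Phi)\}\le\binom n{k-1}(1-w)^{n-k+1}.$$

(ii) *Let $\mu=w\delta_a+(1-w)\mu'$, where $0\le w<1$ and $\mu'$ is absolutely continuous. For any estimator $\check d_n$, all but countably many numbers $d$ satisfy $\mathbb P\{\check d_n\ne d\}\ge(1-w)^n$ for every $P$.*

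Take $k=\lceil\sqrt n\,\rceil$ and $0<w<1$. The estimate then uses no information about the noise, and its probability of error is at most $(1-w)^{n+o(n)}$. This holds uniformly in the setting of Theorem 3.1 and for each $\Phi$ in the setting of Theorem 3.3. By (ii), the exponent cannot be improved in a model with uncountably many dimensions, even if $\mu$ is known. The case $w=0$ shows that absolutely continuous noise rules out exact recovery.

**5. Proofs of the main results.** When proving that an event is null, we may take $P=\nu_\Phi$ and condition on the noise. We may also restrict $\Psi$ to a bounded set of systems, since countably many such sets cover $\mathfrak F$. The letter $A$ denotes constants that may change from line to line.

LEMMA 5.1. *Let $\Theta$ be a metric space with covering numbers $O(\varepsilon^{-p})$, and let $\theta\mapsto S_\theta$ be a Lipschitz family of compact sets. Let $Y_1,\dots,Y_k$ be independent. Suppose that, for each $\theta$, $\max_j\mathbb P\{Y_j\in S_\theta^\varepsilon\}=O(\varepsilon^c)$. If $kc>p$, then almost surely no $S_\theta$ contains all of $Y_1,\dots,Y_k$.*

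PROOF. Split $\Theta$ into countably many sets on each of which the implied constant is bounded. Choose an $\varepsilon$-net of size $O(\varepsilon^{-p})$ inside one of them. If $S_\theta$ contains the points for some $\theta$ in this set, so does $S_{\theta'}^{A\varepsilon}$ for a net point $\theta'$. This has probability $O(\varepsilon^{kc-p})\to0$. □

PROOF OF PROPOSITION 2.1. By (c) and condition 3,
$$\sup_t\nu_\Phi\big((F+t)^\varepsilon\big)\le A\varepsilon^{d(\Phi)-d(\Psi)}.\tag{5.1}$$
A system has at most $p=Nm(m+1)$ coefficients. Apply Lemma 5.1 to the systems with $d(\Psi)\le d-\delta$, for each rational $\delta>p/k$ and each set of $k$ indices. Without noise, $E$ contains the sample, so $\hat d_n\le d$. □

The proof of Theorem 3.2 requires two rigidity lemmas.

LEMMA 5.2. *Let $\Phi\in\mathfrak F$, and let $B\subset O$ be an open ball centered in $E$. Suppose that similarities $\sigma_j\to\mathrm{id}$ satisfy $\|\sigma_j\|\ne1$ and $\sigma_j^{\pm1}(E\cap B)\subset E$. Then $d$ is an integer.*

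PROOF. The Lie algebra of the similarity group consists of the fields $v(x)=(aI+S)x+b$ with $S$ skew-symmetric. For an open set $U$ meeting $E$, let $\mathfrak g(U)$ consist of those $v$ such that, for each $x\in E\cap U$, $e^{tv}x\in E$ for all small $|t|$. Since $E$ is closed, such a trajectory stays in $E$ as long as it stays in $U$. The formula $e^{t(v+w)}=\lim_l(e^{tv/l}e^{tw/l})^l$ then shows that $\mathfrak g(U)$ is a linear space.

By (b), $\mathfrak g(f_uO)$ is the image of $\mathfrak g:=\mathfrak g(O)$ under $f_u$, so it has the same dimension. Any open $U\subset O$ meeting $E$ contains some $f_uO$, and then $\mathfrak g\subset\mathfrak g(U)\subset\mathfrak g(f_uO)$. Hence $\mathfrak g(U)=\mathfrak g$ for all such $U$. In particular, $\mathfrak g$ is invariant under pullback by every $f_u$.

We now argue as in Cartan's closed subgroup theorem. Write $\sigma_j=e^{v_j}e^{w_j}$, where $v_j\in\mathfrak g$, $w_j$ lies in a fixed complement of $\mathfrak g$, and $v_j,w_j\to0$. Let $B'$ be concentric with $B$ and of half the radius. For large $j$, the maps $e^{w_j}=e^{-v_j}\sigma_j$ and $e^{-w_j}=\sigma_j^{-1}e^{v_j}$ send $E\cap B'$ into $E$.

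Suppose that $w_j\ne0$ infinitely often. Along a subsequence, $w_j/|w_j|\to w$. For $x\in E\cap B'$ and small $|t|$, iteration gives $e^{\lfloor t/|w_j|\rfloor w_j}x\in E$, whence $e^{tw}x\in E$. So $w\in\mathfrak g(B')=\mathfrak g$, a contradiction. Thus $\sigma_j=e^{v_j}$ for large $j$. Since $\|\sigma_j\|\ne1$, the space $\mathfrak g$ contains a field $v_0$ with $a\ne0$. The linear part of $v_0$ is invertible.

Let $V$ be the space of constant fields in $\mathfrak g$, and let $x\in E\cap O$. Take prefixes $u$ of an address of $x$, of increasing lengths, along which the orthogonal parts $R_u$ of $f_u$ converge to some $R$. For $v\in\mathfrak g$, the fields $R_u^{-1}v(f_u\,\cdot)$ belong to $\mathfrak g$ and converge to the constant $R^{-1}v(x)$. So $\{v(x):v\in\mathfrak g\}$ is contained in $RV$. It also contains $V$, and hence equals $V$.

It follows that $E\cap O\subset v_0^{-1}(V)$, an affine space of dimension $\dim V$. On the other hand, $E\cap O$ contains a neighborhood of $x$ in $x+V$. Therefore $d=\dim V$. □

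We will twice use the following consequence of (a) and condition 3. If $x$ is a $\nu_\Psi$-density point of $S\subset F$, then
$$\sup\{\operatorname{dist}(y,S):y\in F\cap B(x,\rho)\}=o(\rho).\tag{5.2}$$
Indeed, otherwise balls disjoint from $S$ would carry a fixed share of the mass of $B(x,2\rho)$ for arbitrarily small $\rho$. A similarity $h$ with $hE\subset F$ will be called an *embedding*.

LEMMA 5.3. *If $\Phi,\Psi\in\mathfrak L$ have the same noninteger dimension, the ratios of the embeddings form an at most countable set.*

PROOF. Otherwise there are embeddings $h_j$ with ratios bounded below and $\|h_i\|/\|h_j\|\notin r^{\mathbb Z}$ for $i\ne j$. By (a), the masses $\nu_\Psi(h_jE)$ are bounded below, so the points lying in infinitely many $h_jE$ have positive mass. Passing to a subsequence, we find a common density point $x$ of all the $h_jE$.

Let $M_l(y)=(y-x)/\rho_l$, where $\rho_l\to0$ is chosen so that $M_lF$ converges, in the Kuratowski sense, to a closed set $T$. By (5.2), also $M_lh_jE\to T$ for each $j$. Choose $u=u(j,l)$ with $x\in h_jE_u$ and $\rho_l/C<\|h_jf_u\|\le\rho_l$. The maps $M_lh_jf_u$ lie in a fixed compact set of similarities. By a diagonal argument, we may assume that they converge as $l\to\infty$, say to $\tau_j$. The ratios $\|\tau_j\|$ are distinct, because $(\|h_i\|/\|h_j\|)r^{\mathbb Z}$ is closed in $(0,\infty)$ and does not contain $1$.

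For $y\in O$, we have $y\in E$ if and only if $\tau_jy\in T$. One direction is clear. Conversely, let $\tau_jy=\lim z_l$ with $z_l\in M_lh_jE$. The points $y_l=(M_lh_jf_u)^{-1}z_l$ tend to $y$ and satisfy $f_uy_l\in E$. By (b), $y_l\in E$ for large $l$, so $y\in E$.

Pass to a convergent subsequence of $(\tau_j)$. The maps $\sigma_j=\tau_{j+1}^{-1}\tau_j$ then satisfy, for large $j$, the conditions of Lemma 5.2 on any ball centered in $E$ with closure in $O$. This is a contradiction. □

PROOF OF THEOREM 3.2. We may assume that $0\in E\cap F$ and fix the exponents $l_i$ of both systems. Denote their bases by $r=e^{-\alpha}$ and $s=e^{-\beta}$. The numbers $\alpha,\beta$ are bounded away from $0$ and $\infty$. By compactness, it suffices to find $c$ in a neighborhood of each pair $(\Phi^*,\Psi^*)$ with $d(\Psi^*)\le d(\Phi^*)\in\mathscr D$. If the inequality is strict, (5.1) does this. So assume equality.

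Let $\Gamma$ be the set of logarithms of the ratios of embeddings of $E^*$ in $F^*$. By Lemma 5.3, we can choose $\tau\notin\Gamma+\alpha^*\mathbb Z+\beta^*\mathbb Z$. Fix $L\ge N+(|\tau|+1)/\inf\beta$ and put
$$\Sigma=\{\tau+a\alpha^*+b\beta^*:a,b\in\mathbb Z,\ |a|,|b|\le L\}.$$

CLAIM. *There is $\eta>0$ with the following property. If $(\Phi,\Psi)$ is close enough to $(\Phi^*,\Psi^*)$ and the similarities $h_1,\dots,h_K$ satisfy $\operatorname{dist}(\log\|h_l\|,\Sigma)\le\eta$, then some point of $E$ is at distance greater than $\eta$ from $\bigcup h_l^{-1}F$.*

Indeed, take a sequence of counterexamples with $\eta\to0$ and pairs tending to $(\Phi^*,\Psi^*)$. Discard the copies of $F$ at distance greater than $1$ from $E$, and pass to a limit. This gives a finite cover $E^*\subset\bigcup h_l^{-1}F^*$ with $\log\|h_l\|\in\Sigma$. By Baire's theorem, one of these copies contains some $E_u^*$. Then $h_lf_u^*$ is an embedding, contrary to the choice of $\tau$.

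We may assume $\eta<\min(1,\inf\beta)$. Call an integer $i\ge1$ *good* if $|j\beta-i\alpha-\tau|<\eta/2$ for some integer $j$. Since the exponents are fixed, $\alpha d(\Phi)$ and $\beta d(\Psi)$ are constant. Hence
$$\frac\alpha\beta=\frac{\alpha^*}{\beta^*}\,\frac{d(\Psi)}{d(\Phi)}\ne\frac{\alpha^*}{\beta^*}.$$
In a small enough neighborhood, $\alpha/\beta$ is therefore either irrational or a reduced fraction with denominator at least $2\beta/\eta$. An integer $i$ is good when $i\alpha/\beta$ falls, modulo $1$, in a fixed arc of length $\eta/\beta$. In both cases the good integers have density at least $\eta/(2\beta)$. Shrink the neighborhood so that also $L(|\alpha-\alpha^*|+|\beta-\beta^*|)<\eta/2$.

Let $i$ be good, $u\in W_\Phi(r^i)$ and $t\in\mathbb R^m$. At most $K$ sets $F_v+t$, $v\in W_\Psi(r^i)$, come within $r^i$ of $E_u$. Write $r_u=r^{i'}$ and $s_v=s^{j'}$. Then $|i'-i|,|j'-j|\le L$, so the map $g_v^{-1}(f_u-t)$ has logarithmic ratio $j'\beta-i'\alpha$ within $\eta$ of $\Sigma$. The Claim gives a word $w=w(u)\in W_\Phi(\eta/2)$ such that
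$$\operatorname{dist}(E_{uw},F+t)>\eta r_u/2.$$

Choose an integer $M$ with $r^M<\eta/(2C^2)$ throughout the neighborhood. Both $r_{uw}$ and the last distance exceed $r^{i+M}$. Given the prefix $u$, a random address continues with $w(u)$ with probability at least $p=(\eta/2C)^m$. Whether it does is determined by its prefix in $W_\Phi(r^{i+M})$.

An address of a point of $(F+t)^\varepsilon$ must avoid this continuation for every good $i$ with $r^{i+M}\ge\varepsilon$. Condition successively along every $M$th good integer. For small $\varepsilon$ this gives, uniformly in $t$,
$$\nu_\Phi((F+t)^\varepsilon)\le(1-p)^{\eta\log(1/\varepsilon)/(3M\alpha\beta)}.\qquad\square$$

PROOF OF THEOREM 3.1. By Theorem 3.2 and Lemma 5.1, any $k>Nm(m+1)/c$ is decisive. □

We proceed to Theorem 3.3. Until the end of its proof, all systems are in $\mathfrak S$. Addresses are then unique, and two points of $F$ whose addresses have longest common prefix $w$ are at least $s_w/C$ apart. If $h$ is an embedding and $v$ is the longest word with $hE\subset F_v$, we call $g_v^{-1}h$ the *reduction* of $h$. It is an embedding whose image meets two of the sets $F_i$, so its ratio is in $[1/C,C]$.

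LEMMA 5.4. *If $d(\Phi)=d(\Psi)$, there are only finitely many embeddings with ratio at least $1/(4C)$.*

PROOF. These embeddings form a compact set, so it is enough to show that each is isolated.

Suppose first that $hE$ contains some $F_v$, and let $h'$ be an embedding close to $h$. The map $\sigma=h'h^{-1}$ is close to the identity and sends $F_v$ into $F$. By separation, it sends each $F_{vi}$ into itself. It is not a strict contraction, since its fixed point would belong to all these disjoint sets. So it is a translation mapping a compact set into itself, and $h'=h$.

It remains to show that $hE$ always contains some $F_v$. Let $x$ be a $\nu_\Psi$-density point of $hE$, and let $v_l$ be the prefixes of its address. For large $l$, choose $u_l$ with $x\in hE_{u_l}$ and $2Cs_{v_l}<\|h\|r_{u_l}\le2C^2s_{v_l}$. The rest of $hE$ is farther than $2s_{v_l}$ from $x$. By (5.2), $F_{v_l}$ lies within $o(s_{v_l})$ of $hE_{u_l}$.

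Let $h_l=g_{w_l}^{-1}hf_{u_l}$ be the reduction of $hf_{u_l}$. Comparing diameters, we get $v_l=w_lz_l$ with $z_l$ of bounded length. Along a subsequence, $z_l=z$ and $h_l\to h_\infty$, where $h_\infty E\supset F_z$. By the first part, $h_l=h_\infty$ eventually. Hence $hE\supset F_{v_l}$. □

Now fix a Diophantine $\Phi$ and a system $\Psi^*$ of the same dimension $d$. Let $\mathscr R$ be the finite set of embeddings of $E$ in $F^*$ given by Lemma 5.4. The system $\Psi$ will range over those members of a small neighborhood $\mathscr U$ of $\Psi^*$ that have $d(\Psi)\le d$. We require $s_i\le(s_i^*)^{3/4}$ on $\mathscr U$.

Let $\varphi:F^*\to F$ be the bijection preserving addresses. It is uniformly close to the identity when $\mathscr U$ is small. Constants below do not depend on $\Psi$. For $h^*\in\mathscr R$ and an affine map $h$, consider the displacement
$$\Delta=\varphi h^*-h\quad\text{on }E,$$
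and let $\operatorname{osc}_u\Delta$ be its oscillation on $E_u$. If $h_u^*=(g_v^*)^{-1}h^*f_u\in\mathscr R$ is the reduction of $h^*f_u$, then
$$\varphi h^*f_u=g_v\varphi h_u^*,\qquad s_v^*\asymp r_u.\tag{5.3}$$

LEMMA 5.5. *For all words $u,u'$, we have $\operatorname{osc}_{uu'}\Delta\le Ar_{u'}^{3/4}\operatorname{osc}_u\Delta$.*

PROOF. By (5.3), $\Delta f_u$ is a multiple of another displacement. So it is enough to show that $\operatorname{osc}_u\Delta\le Ar_u^{3/4}\delta$, where $\delta$ is the oscillation on $E$.

The map $h_{ui}^*$ is determined by $h_u^*$ and the letter $i$. Hence every value of $h_u^*$ occurs for a word of length at most $\operatorname{card}\mathscr R$. Applying (5.3) to that short word shows that $\varphi h_u^*$ is within $A\delta$ of an affine function on $E$. Applying (5.3) to $u$ itself, we find that $\varphi h^*$ is within $A\delta s_v\le A\delta r_u^{3/4}$ of an affine function $a_u$ on $E_u$. For the empty word, take $h$ plus a constant.

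Comparing $a_u$ and $a_{ui}$ on $E_{ui}$ shows that their slopes differ by at most $A\delta r_u^{-1/4}$. Summing a geometric series, we see that the slopes of $a_u$ and $h$ differ by at most $A\delta r_u^{-1/4}$. The bound follows. □

Put $\gamma=1/(10C^4)$, and let $y$ have law $\nu$. The *break word* is the first prefix $u$ of the address of $y$ with $\sup_{E_u}|\Delta|\ge\gamma r_u$, if there is one. Let $T=\log(1/r_u)$. When $T\ge1$, let $\bar u$ be the first prefix with $r_{\bar u}\le r_u/T$.

LEMMA 5.6. *There are $c_1,R_0>0$ such that, whenever $1/(4C)\le\|h\|\le1/4$ and $R\ge R_0$,*
$$\mathbb P\{R\le T<2R,\ \operatorname{dist}(hE_{\bar u},F)\le\|h\|r_{\bar u}\}\le R^{-c_1}.$$

PROOF. *Step 1.* Let $S_j$ be the random walk with steps $z_i=\log(1/r_i)$, taken with probabilities $r_i^d$. We may assume that $z_1/z_2$ is irrational and not Liouville. Then for some $a>0$ and all large $R$, one of its continued fraction denominators $Q$ lies in $[R^a,R^{1/4}]$. Put $\rho=z_2/(2Q)$, and let $p(x)$ be the probability that the walk visits $[x,x+\rho)$. We claim that
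$$p(x)\le A\rho\quad\text{for }x\ge R/3.\tag{5.4}$$

Take the letter counts after $j$ steps and add one letter $i$. The resulting vector has density $n_i/((j+1)r_i^d)$ with respect to the law of the counts $(n_1,\dots,n_q)$ after $j+1$ steps. So the laws of $S_j+z_i$ and $S_{j+1}$ are within $Aj^{-1/2}$ in total variation. Choosing $j\asymp R$ with $(j+1)\max z_i<R/4$ gives
$$|p(x+z_i)-p(x)|\le AR^{-1/2},\qquad x\ge R/4.$$
For $0\le l<Q$, subtract a multiple of $z_2$ from $x+lz_1$ to bring it into $[x,x+z_2)$. Since $Q$ is a continued fraction denominator, these $Q$ points are $\rho$-separated. The values of $p$ at them have sum at most $A$, because the walk visits $[x,x+2z_2)$ boundedly many times. Each value is within $AQR^{-1/2}$ of $p(x)$. Thus $Qp(x)\le A+AQ^2R^{-1/2}$, which proves (5.4).

*Step 2.* Call a word $w$ *settled* if $\operatorname{osc}_w\Delta\le\inf_{E_w}|\Delta|$. Choose $L$ so that the factor in Lemma 5.5 is at most $1/4$ for words of length $L$. Every word $w$ has a settled extension by $L$ letters: follow the address of a point of $E_w$ at which $|\Delta|$ is maximal.

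So, except with probability exponentially small in $R$, the address of $y$ has a settled prefix of ratio at least $e^{-R/4}$. Condition on a prefix $u_1\in W_\Phi(e^{-R/2})$ for which this holds. By Lemma 5.5, there is a constant $\Delta_0$ such that
$$\Delta=\Delta_0(1+O(e^{-R/6}))\quad\text{on }E_{u_1}.\tag{5.5}$$

*Step 3.* Suppose that the event of the lemma occurs. Then the break word $u$ extends $u_1$. By its minimality, $\gamma r_u\le\sup_{E_u}|\Delta|\le C\gamma r_u$, so $|\Delta_0|e^T\in[\gamma/2,2C\gamma]$. Take $v$ as in (5.3). The diameters of $\varphi h^*E_u$ and $hE_u$ differ by at most $\operatorname{osc}_u\Delta$. Hence
$$s_v=\kappa r_u(1+O(e^{-R/6})),\qquad\kappa=\frac{\|h\|\operatorname{diam}E}{\operatorname{diam}\varphi h_u^*E}\in\Big[\frac1{4C^2},C\Big].$$

The point $hy$ is within $r_u/R$ of $F$ and within $C\gamma r_u$ of $\varphi h^*y\in F_v$. The rest of $F$ is at distance at least $s_v/C\ge r_u/(5C^3)$ from $F_v$. So, for large $R$, $hy$ is within $r_u/R$ of $F_v$. Write $y=f_uy'$ and apply $g_v^{-1}$. For one choice of sign,
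$$\operatorname{dist}\big(\varphi h_u^*y'\pm\kappa^{-1}\Delta_0e^T,\ F\big)\le A/R.$$

There are boundedly many choices of the sign and of $h_u^*$, and $h_u^*$ determines $\kappa$. For fixed $u_1$ and $y'$, the last inequality and the bounds on $|\Delta_0|e^T$ therefore confine $T$ to at most $A\rho^{-d}$ intervals of length $\rho$. Since $u$ is defined by a stopping time, $y'$ is independent of $u$. Also, $T-\log(1/r_{u_1})\ge R/3$ is a value of the walk generated by the letters after $u_1$. By (5.4), the conditional probability is at most $A\rho^{1-d}\le AR^{-a(1-d)}$. As $d<1$, the lemma follows. □

Next we define the cost of describing a word $v$ in the alphabet of $\Psi^*$, given $x\in E$. A *program* starts with $y=x$ and consists of finitely many instructions of three kinds:

1. Write a specified letter, at cost $A_0$.
2. Delete the first $l$ letters of the address of $y$, at cost $A_0+2\log(1+l)$.
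3. For a specified $h^*\in\mathscr R$, write the first $l$ letters of the $\Psi^*$-address of $h^*y$, at cost $A_0+2\log(1+l)$.

Choose $A_0$ so that the sum of $e^{-\text{cost}}$ over all instructions is at most $1/2$. Let $\ell(v|x)$ be the least cost of a program that writes $v$. This quantity does not depend on $\Psi$, and
$$\operatorname{card}\{v:\ell(v|x)\le H\}\le2e^H.\tag{5.6}$$

Given $\Psi$ and $t\in\mathbb R$, call a word $u$ with $r_u\le1/(4C)$ *alive* if $(E_u+t)^{r_u}$ meets $F$. By separation, this neighborhood then meets exactly one $F_v$ with $v\in W_\Psi(4Cr_u)$. Denote this word by $v(u)$.

LEMMA 5.7. *If $\mathscr U$ is small enough, there are $c,A>0$ with the following property. For each $\Psi$ and $t$ there is a measurable function $\Lambda=\Lambda_{\Psi,t}$ on $E$ such that $\nu\{\Lambda>H\}\le e^{-cH}$ for all $H$, and*
$$\ell(v(u)|x)\le\Lambda(x)+A\log\log(1/r_u)$$
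*for every alive prefix $u$ of the address of $x$.*

PROOF. Start at the prefix in $W_\Phi(1/(4C))$ and cut the rest of the address into blocks. Suppose that we have reached an alive word $u$. Put $h=g_{v(u)}^{-1}(f_u+t)$ and $y=f_u^{-1}x$. Then $1/(4C)\le\|h\|\le1/4$, and $h$ lies in a fixed compact set. The word $uu'$ is alive if and only if $\operatorname{dist}(hE_{u'},F)\le\|h\|r_{u'}$. In that case $v(uu')=v(u)w$ with $s_w\asymp r_{u'}$. Let $\eta>0$ be small.

*Case 1: $\sup_E|h-h^*|<\eta$ for some $h^*\in\mathscr R$.* We may assume $|\varphi-\mathrm{id}|\le\eta$. Then $|\Delta|\le2\eta$, and so $T\ge\log(\gamma/2\eta)$. The next block is $\bar u$. It is infinite if there is no break.

Let $u'$ be a prefix of this block with $uu'$ alive. Then $\operatorname{dist}(\varphi h^*y,F_w)\le|\Delta(y)|+r_{u'}$. By separation, all but the last $A\log(2+|\Delta(y)|/r_{u'})$ letters of $w$ can be copied from the address of $h^*y$. The definitions of the break word and of $\bar u$ give $|\Delta(y)|/r_{u'}\le A(1+\log(1/r_{u'}))$. So writing $w$ and deleting $u'$ costs at most
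$$A\log(2+\log(1/r_{u'})).\tag{5.7}$$

We charge a complete block $A_1\log T$, where $A_1$ is large enough to cover (5.7) and is independent of $\eta$. Sum the bound of Lemma 5.6 over dyadic ranges of $T$. For a sufficiently small $\eta$, which we now fix, and all $0<c\le c_1/(2A_1)$, we get
$$\mathbb E\big[e^{c\cdot\text{charge}}\,\mathbf 1\{\text{the block is finite and ends alive}\}\,\big|\,u\big]\le1.\tag{5.8}$$

*Case 2: there is no such $h^*$.* By compactness, there is $\eta'\in(0,1)$, independent of $h$, such that some point of $hE$ is at distance at least $4\eta'$ from $F^*$. Shrink $\mathscr U$ so that $|\varphi-\mathrm{id}|\le\eta'$. The next block is the prefix of $y$ in $W_\Phi(\eta')$. With probability at least $\eta'/C$, it does not end alive. Its cost, and that of any part of it, is bounded by a constant, which we take as its charge. So (5.8) holds again when $c$ is small.

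Let $\Lambda$ be the total charge of the blocks that end alive. Consider the exponential of $c$ times the accumulated charge, set to zero once a block fails to end alive. By (5.8), it is a supermartingale, and the maximal inequality gives $\nu\{\Lambda>H\}\le e^{-cH}$. The initial prefix has bounded cost, and the last, incomplete block is covered by (5.7) or by Case 2. □

Identify $\Psi$ with its vector $\theta$ of coefficients, where $g_i(y)=\lambda_iy+a_i$. Let $\pi_\theta(\omega)$ be the point with address $\omega$. Near $\Psi^*$, its first two derivatives in $\theta$ are bounded uniformly in $\omega$. If $\omega,\omega'$ share a prefix $v$, then
$$|\nabla\pi_\theta(\omega)-\nabla\pi_\theta(\omega')|\le A(1+|v|)s_v.\tag{5.9}$$

LEMMA 5.8. *There is $k_1$ such that, for any $t_1,\dots,t_{k_1}$, the following holds almost surely. Whenever $\theta\in\mathscr U$, $d(\theta)\le d$ and $X_j+t_j=\pi_\theta(\omega_j)$ for $j\le k_1$, the vectors $\nabla\pi_\theta(\omega_j)$ span the coefficient space.*

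PROOF. For a direction $e$, define $G_e$ on $F$ by $G_e(\pi_\theta(\omega))=\partial_e\pi_\theta(\omega)$. Then
$$G_e\circ g_i=\lambda_iG_e+\partial_eg_i.$$
The linear space of these functions contains all affine functions, which arise from conjugating $\Psi$. It is therefore invariant under composition with each $g_i$.

If $G_e\circ g_i=0$ for some $i$, then $G_e$ is affine and vanishes on $F_i$. Thus $G_e=0$, and the displayed identity gives $e=0$. By compactness, there is $b\in(0,1/C)$ such that
$$\sup|G_e|\ge b|e|,\qquad\sup|G_e\circ g_i|\ge b\sup|G_e|.$$
By (5.9), there is also $L$ such that every function in the space has at least half of its maximal modulus throughout some $F_w$ with $|w|=L$.

Let $|e|=1$. Applying this to $G_e\circ g_v$, we see that each word $v$ has an extension by $L$ letters on which $|G_e|\ge b^{|v|+1}/2$. So the set $\{|G_e|<b^{lL+1}/2\}$ is covered by sets $F_v$ with $|v|=lL$ and
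$$\sum s_v^d\le\sum s_v^{d(\theta)}\le(1-C^{-L})^l.$$
Each of these has $s_v\ge b^{lL}$. By condition 3, for some $c_2>0$,
$$\sup_t\mathbb P\big\{X+t\in\{|G_e|\le\varepsilon\}^\varepsilon\big\}\le A\varepsilon^{c_2}.$$

If the gradients do not span, some $G_e$ with $|e|=1$ vanishes at all $k_1$ points. Replace $(\theta,e)$ by a nearby point of an $\varepsilon$-net of size $O(\varepsilon^{-4N})$. This changes the points with addresses $\omega_j$, and the derivatives there, by $O(\varepsilon)$. The probability of failure is thus $O(\varepsilon^{k_1c_2-4N})$. Take $k_1>4N/c_2$ and let $\varepsilon\to0$. □

PROOF OF THEOREM 3.3. It is enough to find a decisive number in a neighborhood of each $\Psi^*$ with $0\in F^*$. Indeed, finitely many such neighborhoods and their rational translates cover $\mathfrak S$, and a translation can be absorbed in the $t_j$. If $d(\Psi^*)>d$, there is nothing to prove. If $d(\Psi^*)<d$, use (5.1) and Lemma 5.1.

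So let $d(\Psi^*)=d$, and take $\mathscr U,c,k_1$ as above. Put $k=k_1+M+1$, where $cM>k_1$, and let $Y_j=X_j+t_j$. By Lemma 5.8 and a countable union, it suffices to show that the following event is null for fixed $\delta,\kappa>0$:

*There is $\theta\in\mathscr U$ with $d(\theta)\le d-\delta$ and $Y_j=\pi_\theta(\omega_j)$, $j\le k$, such that any $k_1$ of the gradients $\nabla\pi_\theta(\omega_j)$ form a matrix with least singular value at least $\kappa$.*

Constants may now depend on $\delta,\kappa,k$. Fix a maximal $\varepsilon$-separated subset of $\{\theta\in\mathscr U:d(\theta)\le d-\delta\}$. On the event, take a point $\theta'$ of this net within $\varepsilon$ of $\theta$, and let $v_j\in W_\theta(\varepsilon)$ be the prefix of $\omega_j$. At the price of a factor $k!$, assume that $\ell(v_j|X_j)$ is nondecreasing in $j$. Put $H=\lceil\ell(v_{k_1}|X_{k_1})\rceil$.

First we count the possible $\theta'$, given $H$ and $X_1,\dots,X_{k_1}$. By (5.6), there are at most $(2e^H)^{k_1}$ choices of $v_1,\dots,v_{k_1}$. For each choice, consider the map
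$$\Pi(\cdot)=\big(\pi_{\cdot}(v_j111\cdots)\big)_{j\le k_1}.$$
For small $\varepsilon$, $\Pi(\theta')$ is within $A\varepsilon$ of $(Y_j)_{j\le k_1}$, and the derivative of $\Pi$ at $\theta'$ has least singular value at least $\kappa/2$, by (5.9). The second derivatives of $\Pi$ are bounded. So two net points with these properties are either within $A\varepsilon$ of each other or at least $1/A$ apart, and there are boundedly many of them. This leaves at most $Ae^{k_1H}$ candidates for $\theta'$.

Next fix a candidate and consider $j>k_1$. For the system $\theta'$, the word $v_j$ has ratio of order $\varepsilon$, and the set $F_{v_j}$ comes within $A\varepsilon$ of $Y_j$. So, for a large constant $A'$, the prefix $u\in W_\Phi(A'\varepsilon)$ of the address of $X_j$ is alive, and $v_j$ extends $v(u)$ by boundedly many letters. Since $\ell(v_j|X_j)>H-1$, Lemma 5.7 gives
$$\Lambda_{\theta',t_j}(X_j)>H-A\log\log(1/\varepsilon).$$
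For each of the $M$ indices $k_1<j<k$, this has probability at most $e^{-cH}(\log(1/\varepsilon))^A$. For $j=k$, use instead that $Y_k\in E_{\theta'}^{A\varepsilon}$, which has probability at most $A\varepsilon^\delta$ by (5.1).

By independence, the probability of the event is at most
$$A\varepsilon^\delta(\log(1/\varepsilon))^{AM}\sum_{H\ge0}e^{(k_1-cM)H}.$$
This tends to $0$ with $\varepsilon$. □

PROOF OF THEOREM 3.4. We use the following result of Shmerkin (2019, Section 7). If $\log s/\log r$ is irrational, then $\nu_r*\nu_s$ has $L^q$ dimension $\min(1,d(r)+d(s))$ for every $q>1$. In particular, its mass on intervals of length $\varepsilon$ is $O(\varepsilon^\sigma)$ for every $\sigma$ below this value. By the symmetry of $\nu_s$ and fact (a), it follows that
$$\nu_r(K_s^\varepsilon)=O(\varepsilon^c)\quad\text{for every }c<\min(d(r),1-d(s)).\tag{5.10}$$

The remaining values $s<r$ are countable in number, and each has $\nu_r(K_s)=0$. It is therefore enough to exclude the values $s$ with irrational quotient in a fixed interval $[s_1,s_2]\subset(0,r)$.

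Condition on $X_1=x$. By symmetry, assume $0<x<1/2$. If $x\in K_s$, then
$$x=\pi_s(\omega)=\sum_{j\ge1}\omega_j(1-s)s^j,\qquad\omega_j\in\{0,1\}.$$
Termwise differentiation gives $\partial_s\pi_s(\omega)\ge(1-2s)\pi_s(\omega)$. If the expansions of $x$ for two parameters $s<s'$ agree in their first $l$ digits, then
$$(1-2s_2)x(s'-s)\le\pi_{s'}(\omega)-x\le s_2^l.$$
Thus $\{s\in[s_1,s_2]:x\in K_s\}$ has covering numbers $O(\varepsilon^{-d(s_2)})$.

The assumption on $n$ gives $n\ge2$ and $(n-1)(1-d(r))\ge d(r)$. Hence
$$(n-1)\min(d(r),1-d(s_2))>d(s_2).$$
Now apply Lemma 5.1 and (5.10) to $X_2,\dots,X_n$. □

PROOF OF THEOREM 4.1. Condition on the noise and apply the definition of a decisive number to each set of $k$ indices. This gives $\hat d_{n,k}\ge d(\Phi)$ almost surely. If at least $k$ errors equal the atom $a$, then the attractor $E+a$ contains $k$ observations, and equality holds. Otherwise some $n-k+1$ errors all differ from $a$. A union bound proves (i).

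For (ii), the sets $\{\check d_n=d\}\subset\mathbb R^{mn}$ are disjoint, so all but countably many of them have Lebesgue measure zero. The law of the sample dominates the absolutely continuous measure $(1-w)^n(P*\mu')^{\otimes n}$, and the bound follows. □
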